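\documentclass{amsart}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{problemP}{Problem $\mathcal{P}$}
\newtheorem*{problemC}{Problem $\mathcal{C}_\beta$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}[1]{\Omega^{(#1)}}
\newcommand{\D}[1]{D^{(#1)}}
\newcommand{\Ga}[1]{\Gamma_0^{(#1)}}
\newcommand{\F}{\tilde{\mathcal{F}}}
\newcommand{\Wb}{\overline{\bm{W}}}

\begin{document}

\title[Optimal Interfaces and Maxima of Translates]{Optimal Interfaces in Two-Body Contact: A Short Proof of $\Gamma$-convergence via Maxima of Translates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the Optimal Interface Method of Liu and Piersanti, which approximates the contact of two linearly elastic bodies by optimising a surface placed between them. Their main theorem states that the associated marginal energies $\Gamma$-converge to the energy of the contact problem, and that the minimisers converge weakly.

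We give a short and elementary proof, which also yields strong convergence of the minimisers. Its main step is to mollify the maximum of finitely many small translates of the vertical displacement.

The statement needs one correction: as printed, it fails for a pair of polygonal prisms. We prove it under a cone condition, which is void when the outlines of the bodies, seen from above, meet in at most countably many points. For polygonal prisms, neither of which is clamped above or below the other, the condition is also necessary.

Finally, we obtain the adjoint-free derivative of the regularised cost functional from a single two-sided estimate.

\smallskip
\noindent\textbf{MSC 2020.} 49J40, 49J45, 46E35, 74B05, 74M15.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Fichera~\cite{Fic64} on Signorini's problem and that of Lions and Stampacchia~\cite{LS67}, frictionless unilateral contact has been treated as the minimisation of an elastic energy over a closed convex set. Problems in which the obstacle defining this set serves as a control were studied in the scalar case by Adams, Lenhart and Yong~\cite{ALY98}.

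Liu and Piersanti~\cite{LP26} recently applied this point of view to two elastic bodies lying one above the other. They place the graph of a function $\psi\in H^2_0$ between the bodies and add to the elastic energy a cost proportional to $\beta\|\Delta\psi\|_{L^2}^2$. Their main result (Theorem~4.5 in~\cite{LP26}) asserts that the contact problem is the $\Gamma$-limit of this model as $\beta\to0$, and that the optimal states converge weakly to its solution. We are not aware of any other proof.

It is well known that a vanishing regularisation of this kind leads to a density question; see Chapter~5 in~\cite{DM93} and, for results and counterexamples concerning pointwise constraints, Hinterm\"uller, Rautenberg and R\"osel~\cite{HRR17}. Here the question is whether every non-penetrating pair of $H^1$ displacements is a limit of pairs that leave room for a smooth interface. In Lemma~4.3 of~\cite{LP26} it is approached through horizontal and vertical reflections, a density theorem for smooth fields vanishing on part of the boundary, Berge's maximum theorem, and a continuous extension of the interface.

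\subsection*{Novelties and main results}
Our argument uses none of these four ingredients. It rests on the remark that \emph{pulling the bodies apart never creates penetration}. A small translate of the displacements satisfies the constraint, up to a small error, on a translated set. The maximum of several translates therefore satisfies it on the \emph{union} of the translated sets. Once this union covers the boundary, ordinary mollification applies, and the interface can be glued together from constants.

\begin{itemize}
\item[$(1)$] The \textbf{first main result} (Theorem~\ref{th:main}) gives all the conclusions of Theorem~4.5 in~\cite{LP26}, with strong convergence of the optimal states. It holds under the assumptions of~\cite{LP26} and one further condition~(H), which concerns only the points common to the outlines of the two bodies.
\item[$(2)$] The \textbf{second main result} (Theorem~\ref{th:nec} and Example~\ref{ex}) shows that a further condition is unavoidable: \emph{Theorem~4.5 in~\cite{LP26} is false under its printed assumptions}. On a natural class of prisms, (H) describes exactly the configurations for which it is true.
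\end{itemize}

We also give a brief proof of the other principal result of~\cite{LP26}, the adjoint-free formula for the derivative of the regularised cost (Theorem~\ref{th:diff}).

The individual devices are classical. Translating before mollifying is the usual way of approximating Sobolev functions up to the boundary (Theorem~3.22 in~\cite{AF03}). Taking a maximum over a finite subcover comes from the lattice proof of the Stone--Weierstrass theorem~\cite{Sto48}, and gluing constants by a partition of unity comes from selection theory~\cite{Mic56}. Exceptional points are removed with the standard function $\log\log(1/|\xi|)$. The proof of Theorem~\ref{th:diff} follows the argument of Benveniste and Scheinkman~\cite{BS79}.

\subsection*{Structure of the paper}
Section~\ref{sec:2} fixes the geometry and lists the textbook facts we use. Section~\ref{sec:3} recalls the two variational problems. The convergence theorem is proved in Section~\ref{sec:4}, and the need for~(H) is shown in Section~\ref{sec:5}. Section~\ref{sec:6} treats the regularised cost.

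\section{Geometrical Setting and Analytical Tools}\label{sec:2}

The index $\alpha$ ranges over $\{1,2\}$. Points of $\R^3$ are written $x=(\xi,t)$, with $\xi\in\R^2$ and $t=x_3$. We set $\pi(x):=\xi$ and say that $x$ lies \emph{over} $\xi$. A function of $\xi$ is also regarded as a function of $x$. Finite and empty sets count as countable.

The bodies are bounded Lipschitz domains $\Om1,\Om2\subset\R^3$. Their projections are the open sets $\D\alpha:=\pi(\Om\alpha)$, their \emph{outlines} are the sets $\partial\D\alpha$, and their overlap is $\omega:=\D1\cap\D2$. The following assumptions are those of~\cite{LP26} and are in force throughout.
\begin{itemize}
\item[(A1)] We have $t>0$ on $\overline{\Om1}$, $t<0$ on $\overline{\Om2}$, and $\omega\neq\emptyset$. Both closures lie in the interior of $K=\overline\kappa\times[-a,a]$, where $\kappa\subset\R^2$ is a bounded Lipschitz domain.
\item[(A2)] There are continuous functions $a^{(\alpha)}\le b^{(\alpha)}$ on $\overline{\D\alpha}$ such that
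\[
\overline{\Om\alpha}=\{(\xi,t);\ \xi\in\overline{\D\alpha},\ a^{(\alpha)}(\xi)\le t\le b^{(\alpha)}(\xi)\}.
\]
\item[(A3)] The clamped part $\Ga\alpha\subset\partial\Om\alpha$ is closed, has positive area, and satisfies $\pi(\Ga\alpha)\cap\overline\omega=\emptyset$.
\end{itemize}
A Lipschitz domain is the interior of its closure, so (A2) gives
\begin{equation}\label{eq:open}
\Om\alpha=\{(\xi,t);\ \xi\in\D\alpha,\ a^{(\alpha)}(\xi)<t<b^{(\alpha)}(\xi)\}.
\end{equation}

Vertically aligned pairs of points are described by the following two subsets of $\R^4$:
\begin{align*}
S&:=\{(\xi,t_1,t_2);\ (\xi,t_1)\in\Om1,\ (\xi,t_2)\in\Om2\},\\
\widehat S&:=\{(\xi,t_1,t_2);\ (\xi,t_1)\in\overline{\Om1},\ (\xi,t_2)\in\overline{\Om2}\}.
\end{align*}
The set $S$ is open and $\widehat S$ is compact. We again say that $(\xi,t_1,t_2)$ lies over $\xi$.

A \emph{cone} with vertex $Q$ is a set $\{Q+rp;\ 0<r<1,\ p\in B\}$, where $B$ is a non-empty open ball. We call $\xi\in\R^2$ \emph{accessible} if $S$ contains a cone whose vertex lies over $\xi$. Accessible points belong to $\overline\omega$. Our additional condition is the following.
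\begin{itemize}
\item[(H)] \emph{All but countably many points of $\partial\D1\cap\partial\D2$ are accessible.}
\end{itemize}

The other points of $\overline{\D1}\cap\overline{\D2}$ are always accessible. Indeed, let for instance $\xi\in\overline{\D1}\cap\D2$, and pick $(\xi,\tau_1)\in\overline{\Om1}$ and $(\xi,\tau_2)\in\Om2$. The Lipschitz domain $\Om1$ contains a cone with vertex $(\xi,\tau_1)$, and $\Om2$ contains a ball around $(\xi,\tau_2)$. Hence $S$ contains a cone with vertex $(\xi,\tau_1,\tau_2)$.

\begin{remark}\label{rem:H}
Condition (H) holds in each of the following cases.
\begin{itemize}
\item[$(a)$] \emph{The outlines meet in a countable set.} There is then nothing to check.
\item[$(b)$] \emph{Both bodies are convex.} For $Q\in\widehat S$, $P\in S$ and $0<r<1$ we then have $Q+r(P-Q)\in S$.
\item[$(c)$] \emph{The set $\omega$ is Lipschitz, and every $\xi\in\partial\D1\cap\partial\D2$ lies in $\overline\omega$ and satisfies $a^{(\alpha)}(\xi)<b^{(\alpha)}(\xi)$ for both $\alpha$.} Take a planar cone in $\omega$ with vertex $\xi$, and let $\tau_1,\tau_2$ be the midpoints of the two fibres. This case of lateral walls is the natural setting for the reflections in~\cite{LP26}.
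\item[$(d)$] \emph{Both bodies are of class $\mathcal C^1$, and they have opposite outer normals over only countably many common points of the outlines.} Over such a common point the normals $\bm\nu_1,\bm\nu_2$ are horizontal. If they are not opposite, all directions close to $-(\bm\nu_1+\bm\nu_2)$ enter both bodies.
\end{itemize}
\end{remark}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. We use the following standard facts~\cite{AF03,EG15}. Every function in $H^1(\Omega)$ extends to a function in $H^1(\R^3)$. Small translates and mollifications of a function in $H^1(\R^3)$ converge to it in norm. The trace operator is continuous and commutes with maxima, hence preserves order. By Stampacchia's theorem, the maximum $f$ of $f_1,\dots,f_N\in H^1$ belongs to $H^1$, and $\nabla f=\nabla f_j$ a.e.\ on $\{f=f_j\}$. In particular, on $\Omega$ or on $\R^3$,
\begin{equation}\label{eq:max}
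\Big\|\max_{1\le j\le N}f_j\Big\|_{H^1}\le\sum_{j=1}^N\|f_j\|_{H^1}.
\end{equation}
Finally, $\|\Delta\psi\|_{L^2(\kappa)}$ is an equivalent norm on $H^2_0(\kappa)$, and this space embeds continuously into $\mathcal C^0(\overline\kappa)$.

\section{The Contact Problem and its Approximation via Optimal Control}\label{sec:3}

Let $\bm V$ be the space of pairs $\bm v=(\bm v^{(1)},\bm v^{(2)})$ with $\bm v^{(\alpha)}\in H^1(\Om\alpha;\R^3)$ and $\bm v^{(\alpha)}=\bm0$ a.e.\ on $\Ga\alpha$. Given Lam\'e constants $\lambda_\alpha\ge0$ and $\mu_\alpha>0$, and writing $\bm e(\cdot)$ for the symmetrised gradient, set
\[
\langle\bm v,\bm w\rangle:=\sum_{\alpha}\int_{\Om\alpha}\Big(\lambda_\alpha\operatorname{div}\bm v^{(\alpha)}\operatorname{div}\bm w^{(\alpha)}+2\mu_\alpha\,\bm e(\bm v^{(\alpha)}):\bm e(\bm w^{(\alpha)})\Big)\,\mathrm dx.
\]
By Korn's inequality (Theorem~6.3-4 in~\cite{Cia88}), this is an inner product on $\bm V$ whose norm $\|\cdot\|$ is equivalent to the $H^1$ norm. For body forces $\bm f^{(\alpha)}\in L^2(\Om\alpha;\R^3)$, define $T\bm f\in\bm V$ and the elastic energy $E$ by
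\[
\langle T\bm f,\bm v\rangle=\sum_\alpha\int_{\Om\alpha}\bm f^{(\alpha)}\cdot\bm v^{(\alpha)}\,\mathrm dx,\qquad E(\bm v):=\tfrac12\|\bm v\|^2-\langle T\bm f,\bm v\rangle,\qquad\text{for all }\bm v\in\bm V.
\]
The non-penetrating pairs form the closed convex set
\[
\bm U:=\{\bm v\in\bm V;\ t_1+v_3^{(1)}(\xi,t_1)\ge t_2+v_3^{(2)}(\xi,t_2)\text{ for a.a. }(\xi,t_1,t_2)\in S\},
\]
which contains $\bm0$. Let $\F_0:=E$ on $\bm U$ and $\F_0:=\infty$ elsewhere.

\begin{problemP}
Find $\bm u_0\in\bm V$ that minimises $\F_0$.
\end{problemP}

The unique solution is the projection of $T\bm f$ onto $\bm U$.

We say that $\psi\in H^2_0(\kappa)$ \emph{separates} $\bm v\in\bm V$ if
\begin{equation}\label{eq:sep}
\begin{aligned}
t+v_3^{(1)}&\ge\psi\quad\text{a.e. in }\Om1,&\qquad t&\ge\psi\quad\text{everywhere on }\Ga1,\\
t+v_3^{(2)}&\le\psi\quad\text{a.e. in }\Om2,&\qquad t&\le\psi\quad\text{everywhere on }\Ga2.
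\end{aligned}
\end{equation}
The conditions on the right define the admissible controls of~\cite{LP26}. For $\beta>0$, the cost of $\psi$ is $\frac\beta2\|\Delta(\psi\circ\pi)\|_{L^2(K)}^2=a\beta\|\Delta\psi\|^2_{L^2(\kappa)}$.

\begin{problemC}
Find $(\psi_\beta,\bm u_\beta)$ that minimises $E(\bm v)+a\beta\|\Delta\psi\|_{L^2(\kappa)}^2$ among all $(\psi,\bm v)\in H^2_0(\kappa)\times\bm V$ such that $\psi$ separates $\bm v$.
\end{problemC}

The competitors form a closed convex set containing $(0,\bm 0)$, and the functional is continuous, coercive and strictly convex. Hence there is exactly one solution. Minimising first in $\bm v$ gives the reduced control problem of~\cite{LP26}. Minimising first in $\psi$ gives the \emph{marginal functional}
\[
\F_\beta:=E+\beta R,\qquad R(\bm v):=\inf\{a\|\Delta\psi\|_{L^2(\kappa)}^2;\ \psi\text{ separates }\bm v\},
\]
where $\inf\emptyset=\infty$. This infimum is taken over a closed convex set, so it is attained whenever it is finite. Therefore $\bm u_\beta$ is the unique minimiser of $\F_\beta$.

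The set of \emph{separated pairs} $\bm W:=\{\bm v\in\bm V;\ R(\bm v)<\infty\}$ is convex, and $\bm0\in\bm W\subset\bm U$. Its closure in $\bm V$ is denoted by $\Wb$.

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence of the Marginal Functionals}\label{sec:4}

Fix positive numbers $\beta_n\to0$. Three lemmas lead to the main theorem. The first identifies the $\Gamma$-limit whether or not (H) holds.

\begin{lemma}\label{lem:limit}
Let $\F_*:=E$ on $\Wb$ and $\F_*:=\infty$ elsewhere, and let $\bm u_*$ be the minimiser of $\F_*$.
\begin{itemize}
\item[$(a)$] If $\bm v_n\rightharpoonup\bm v$ in $\bm V$, then $\F_*(\bm v)\le\liminf_n\F_{\beta_n}(\bm v_n)$.
\item[$(b)$] For each $\bm v\in\bm V$ there are $\bm v_n\to\bm v$ strongly in $\bm V$ with $\F_{\beta_n}(\bm v_n)\to\F_*(\bm v)$.
\item[$(c)$] We have $\bm u_{\beta_n}\to\bm u_*$ strongly in $\bm V$.
\end{itemize}
In particular, $\F_{\beta_n}$ $\Gamma$-converges to $\F_*$ in both the weak and the strong topology of $\bm V$.
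\end{lemma}

\begin{proof}
$(a)$ The functional $\F_*$ is convex and lower semicontinuous, hence weakly lower semicontinuous, and $\F_*\le\F_{\beta_n}$.

$(b)$ If $\bm v\notin\Wb$, take $\bm v_n=\bm v$. Otherwise let $\bm v_n\in\bm W$ minimise $\bm w\mapsto\|\bm w-\bm v\|+\beta_nR(\bm w)$ to within $1/n$. For every fixed $\bm w\in\bm W$,
\[
\limsup_{n\to\infty}\big(\|\bm v_n-\bm v\|+\beta_nR(\bm v_n)\big)\le\|\bm w-\bm v\|.
\]
The right-hand side can be made arbitrarily small, and $E$ is continuous.

$(c)$ The minimality of $\bm u_*$ on the convex set $\Wb$ gives $E(\bm w)-E(\bm u_*)\ge\frac12\|\bm w-\bm u_*\|^2$ for all $\bm w\in\Wb$. With $\bm v_n$ given by $(b)$ for $\bm v=\bm u_*$, we obtain
\[
\tfrac12\|\bm u_{\beta_n}-\bm u_*\|^2\le\F_{\beta_n}(\bm u_{\beta_n})-E(\bm u_*)\le\F_{\beta_n}(\bm v_n)-E(\bm u_*)\to0.\qedhere
\]
\end{proof}

It remains to show that $\Wb=\bm U$. The next lemma supplies the translations.

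\begin{lemma}\label{lem:cover}
Given positive numbers $\delta_1,\delta_2,\dots$, there are $z_j\in\R^4$ with $|z_j|<\delta_j$ such that the open sets $S-z_j$ cover all points of $\widehat S$ lying over accessible points.
\end{lemma}

\begin{proof}
Let $\varpi$ be a common modulus of continuity of the four functions $a^{(\alpha)},b^{(\alpha)}$. For $p\in\mathbb Q^4$ and $\sigma\in\{-1,0,1\}^2$, set
\[
z_{p,\sigma}(r):=rp+(\varpi(r)+2r)\,(0,0,\sigma_1,\sigma_2),
\]
which tends to $0$ as $r\to0^+$. Let $P=(\xi,t_1,t_2)\in\widehat S$ with $\xi$ accessible. We claim that, for some $(p,\sigma)$,
\begin{equation}\label{eq:push}
P+z_{p,\sigma}(r)\in S\quad\text{for all sufficiently small }r>0.
\end{equation}

Take a cone in $S$ with vertex $Q=(\xi,\tau_1,\tau_2)$; then $Q\in\widehat S$. Choose $p=(q,s_1,s_2)\in\mathbb Q^4$ with $|p|\le1$ such that $Q+rp\in S$ for small $r$. In particular, $\xi+rq\in\omega$. Let $\sigma_\alpha:=\operatorname{sign}(\tau_\alpha-t_\alpha)$ and $t_\alpha':=t_\alpha+rs_\alpha+\sigma_\alpha(\varpi(r)+2r)$. We must check that $(\xi+rq,t'_\alpha)\in\Om\alpha$.

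If $\sigma_\alpha=0$, this follows from $Q+rp\in S$. If $\sigma_\alpha=1$, then $a^{(\alpha)}(\xi)\le t_\alpha<b^{(\alpha)}(\xi)$. Hence
\[
t'_\alpha\ge a^{(\alpha)}(\xi)+\varpi(r)+r>a^{(\alpha)}(\xi+rq),
\]
while $t'_\alpha<b^{(\alpha)}(\xi+rq)$ for small $r$ by continuity, and~\eqref{eq:open} applies. The case $\sigma_\alpha=-1$ is symmetric. This proves~\eqref{eq:push}.

Now enumerate the triples $(p,\sigma,k)$, where $k$ is a positive integer. For the $j$-th triple, let $z_j:=z_{p,\sigma}(r)$ with $r\in(0,1/k)$ so small that $|z_j|<\delta_j$. By~\eqref{eq:push}, each $P$ as above satisfies $P+z_j\in S$ for some $j$.
\end{proof}

The third lemma is the heart of the proof.

\begin{lemma}\label{lem:dense}
If \textup{(H)} holds, then $\Wb=\bm U$.
\end{lemma}

\begin{proof}
Let $\bm v\in\bm U$. We leave the horizontal components unchanged and modify only
\[
d_1:=v_3^{(1)},\qquad d_2:=-v_3^{(2)},
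\]
which measure how far each body moves away from the other. The constraint reads
\[
\Phi[d](\xi,t_1,t_2):=t_1-t_2+d_1(\xi,t_1)+d_2(\xi,t_2)\ge0\quad\text{a.e. in }S,
\]
and $\Phi[d]$ increases with $d_1$ and $d_2$. We proceed in three steps.

\smallskip
$(i)$ \emph{We may assume that $d_\alpha\ge-M$ for some $M>0$, and that $d_\alpha\ge0$ over an open set $G\subset\R^2$ containing all the inaccessible points of $\overline{\D1}\cap\overline{\D2}$.}

By (H) and the observation following it, these points form a countable set $\{\xi^1,\xi^2,\dots\}$. Let $L(\xi):=\log\log(1/|\xi|)$ for $|\xi|<1/\mathrm e$, with $L(0):=\infty$, and let $L:=0$ elsewhere. Then $L\in H^1(\R^2)$. Hence
\[
\Lambda:=\sum_i2^{-i}L(\cdot-\xi^i)
\]
belongs to $H^1(\R^2)$, is non-negative and lower semicontinuous, and is infinite at each $\xi^i$. (If there are no inaccessible points, then $\Lambda=0$ and this step is a plain truncation.) Set
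\[
d_\alpha^M:=\max\big\{d_\alpha,\min\{0,\Lambda-M\}\big\},\qquad G:=\{\Lambda>M\}.
\]
These functions have the two required lower bounds. Since $d_\alpha\le d^M_\alpha\le\max\{d_\alpha,0\}$, they satisfy the constraint and vanish on $\Ga\alpha$. The difference $d_\alpha^M-d_\alpha$ and its gradient vanish a.e.\ outside $\{\Lambda-d_\alpha>M\}$, and are bounded by $|d_\alpha|$ and $|\nabla d_\alpha|+|\nabla\Lambda|$, respectively. By dominated convergence, $d_\alpha^M\to d_\alpha$ in $H^1(\Om\alpha)$ as $M\to\infty$.

\smallskip
$(ii)$ \emph{Let $C$ be the compact set of points of $\widehat S$ that do not lie over $G$. There are $g_\alpha\in\mathcal C^\infty(\R^3)$, arbitrarily close to $d_\alpha$ in $H^1(\Om\alpha)$, such that $\Phi[g]>0$ on $C$.}

Extend $d_\alpha$ to a function in $H^1(\R^3)$ in any way. For $z=(\zeta,s_1,s_2)\in\R^4$, put $d^z_\alpha(\xi,t):=d_\alpha(\xi+\zeta,t+s_\alpha)$. Then
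\begin{equation}\label{eq:shift}
\Phi[d^z](P)=\Phi[d](P+z)-s_1+s_2\ge-2|z|\quad\text{for a.a. }P\in S-z.
\end{equation}
Given $\varepsilon>0$, choose $\delta_j\in(0,\varepsilon/2)$ such that $\|d_\alpha^z-d_\alpha\|_{H^1(\R^3)}\le2^{-j}\varepsilon$ for both $\alpha$ whenever $|z|<\delta_j$. Let $z_j$ be given by Lemma~\ref{lem:cover}. By compactness, $C$ is contained in the open set $O:=\bigcup_{j\le N}(S-z_j)$ for some $N\ge1$. Define
\[
m_\alpha:=\max_{1\le j\le N}d_\alpha^{z_j}.
\]
Inequality~\eqref{eq:max}, applied to the functions $d_\alpha^{z_j}-d_\alpha$, gives $\|m_\alpha-d_\alpha\|_{H^1(\R^3)}\le\varepsilon$. Since $\Phi[m]\ge\Phi[d^{z_j}]$ for every $j\le N$, estimate~\eqref{eq:shift} gives
\[
\Phi[m]\ge-\varepsilon\quad\text{a.e. in }O.
\]

Let $\eta\in\mathcal D(\R)$ be even and non-negative, with integral one, and put $\eta_k(y):=\eta(y_1)\cdots\eta(y_k)$ on $\R^k$. Set $g_\alpha:=\eta_3\star m_\alpha+\varepsilon$. Then $\Phi[g]=\eta_4\star\Phi[m]+2\varepsilon$. If the support of $\eta$ is small enough, it follows that $\Phi[g]\ge\varepsilon$ on $C$ and that
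\[
\|g_\alpha-d_\alpha\|_{H^1(\Om\alpha)}\le\big(2+|\Om\alpha|^{1/2}\big)\varepsilon.
\]

\smallskip
$(iii)$ \emph{Construction of a separated pair.}

By (A3), we can fix, independently of $g$, a function $\chi\in\mathcal D(\R^2)$ with $0\le\chi\le1$, equal to $1$ near $\overline\omega$ and to $0$ on $\pi(\Ga1)\cup\pi(\Ga2)$. Set
\[
w_\alpha:=d_\alpha+\chi\max\{g_\alpha-d_\alpha,0\}.
\]
Then $w_\alpha$ vanishes on $\Ga\alpha$ and, by~\eqref{eq:max}, is arbitrarily close to $d_\alpha$ in $H^1(\Om\alpha)$. Moreover, $w_\alpha\ge d_\alpha$ in $\Om\alpha$, and $w_\alpha\ge g_\alpha$ where $\chi=1$. Let $\tilde{\bm v}\in\bm V$ be obtained from $\bm v$ by taking $w_1$ and $-w_2$ as vertical components. It suffices to show that $\tilde{\bm v}\in\bm W$.

We claim that each $\xi\in\kappa$ is the centre of an open disc in $\kappa$ over which the four inequalities~\eqref{eq:sep} hold for $\tilde{\bm v}$ with a \emph{constant} $h$ in place of $\psi$. By (A1) and step~$(i)$, we may take
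\[
h=0\ \text{ if }\xi\in G,\qquad h=-M\ \text{ if }\xi\notin\overline{\D2},\qquad h=M\ \text{ if }\xi\notin\overline{\D1}.
\]
In the remaining case $\xi$ is accessible, so $\xi\in\overline\omega$. On a small disc we then have $\chi=1$, and no clamped point lies over that disc. By step~$(ii)$, there is a number $h$ with
\[
\max_{a^{(2)}(\xi)\le t\le b^{(2)}(\xi)}\big(t-g_2(\xi,t)\big)<h<\min_{a^{(1)}(\xi)\le t\le b^{(1)}(\xi)}\big(t+g_1(\xi,t)\big).
\]
The functions $g_\alpha$ are continuous and the closed bodies are compact, so these strict inequalities persist over a smaller disc. As $w_\alpha\ge g_\alpha$ there, the claim follows.

Cover $\overline{\D1}\cup\overline{\D2}$ by finitely many such discs $B_i$, with constants $h_i$. Choose non-negative $\theta_i\in\mathcal D(B_i)$ whose sum is $1$ on $\overline{\D1}\cup\overline{\D2}$. The inequalities~\eqref{eq:sep} are preserved by pointwise convex combinations, so $\psi:=\sum_ih_i\theta_i\in\mathcal D(\kappa)$ separates $\tilde{\bm v}$.
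\end{proof}

\begin{theorem}\label{th:main}
Assume \textup{(A1)--(A3)} and \textup{(H)}, and let $\beta_n\to0$ be any sequence of positive numbers. Then $\F_{\beta_n}$ $\Gamma$-converges to $\F_0$ in the weak topology of $\bm V$, and also in the strong one. Moreover, the unique minimisers $\bm u_{\beta_n}$ of $\F_{\beta_n}$ converge strongly in $\bm V$ to the solution $\bm u_0$ of Problem~$\mathcal P$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dense} gives $\F_*=\F_0$, and Lemma~\ref{lem:limit} applies.
\end{proof}

\begin{remark}[The coincidence set]
The description of the contact region given in~\cite{LP26} follows from the strong convergence. Pass to a subsequence with $\sum_n\|\bm u_{\beta_n}-\bm u_0\|^2<\infty$. By Fubini's theorem, for a.a.\ $\xi\in\omega$ the restrictions of $\bm u_{\beta_n}$ to the two fibres over $\xi$ converge in $H^1$, hence uniformly. Then~\eqref{eq:sep} gives
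\[
\sup_t\big(t+u_{0,3}^{(2)}(\xi,t)\big)\le\liminf_{n}\psi_{\beta_n}(\xi)\le\limsup_{n}\psi_{\beta_n}(\xi)\le\inf_t\big(t+u^{(1)}_{0,3}(\xi,t)\big).
\]
The outer terms agree on the coincidence set. Along this subsequence, the optimal interfaces therefore converge to the contact height a.e.\ on that set.
\end{remark}

\section{Necessity of a Condition on the Outlines}\label{sec:5}

The set $\bm U$ compares the bodies only over $\omega$. A continuous interface also compares them where their projections touch without overlapping, and this extra constraint can survive in the limit.

\begin{theorem}\label{th:nec}
Assume \textup{(A1)--(A3)}. Suppose that $\Om\alpha=\D\alpha\times I^{(\alpha)}$, where $\D\alpha$ is a polygon and $I^{(\alpha)}$ is an interval, and that $\pi(\Ga1)\cap\overline{\D2}=\emptyset$. If \textup{(H)} fails, then $\F_{\beta_n}$ does not $\Gamma$-converge to $\F_0$, and there are body forces for which $\bm u_{\beta_n}$ does not converge weakly to $\bm u_0$.
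\end{theorem}

\begin{proof}
$(i)$ \emph{We have $\Wb\neq\bm U$.} Since (H) fails, some inaccessible point $\xi\in\partial\D1\cap\partial\D2$ is a vertex of neither polygon. In a small disc $B$ centred at $\xi$ and disjoint from $\pi(\Ga1)$, both polygons are half-discs. These half-discs are disjoint, for otherwise they would share a sector and $\xi$ would be accessible. Thus $B\cap\omega=\emptyset$, and the two half-discs have a common diameter $\gamma$.

For $\bm v\in\bm V$, let $\ell(\bm v)$ be the mean of the trace of $t+v_3^{(1)}$ over the wall $\gamma\times I^{(1)}$, minus the mean of the trace of $t+v_3^{(2)}$ over the wall $\gamma\times I^{(2)}$. The functional $\ell$ is affine and continuous. If $\psi$ separates $\bm v$, then, by taking traces in~\eqref{eq:sep}, the mean of the continuous function $\psi$ over $\gamma$ is at most the first mean and at least the second. Hence $\ell\ge0$ on $\Wb$.

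Take $\varphi\in\mathcal D(B)$ with $\varphi\ge0$ and $\varphi(\xi)>0$. Set $\bm v^{(1)}:=(0,0,-s\varphi)$ and $\bm v^{(2)}:=\bm0$. This pair vanishes on the clamped parts and over $\omega$, so it belongs to $\bm U$. For large $s$ we have $\ell(\bm v)<0$, so $\bm v\notin\Wb$.

\smallskip
$(ii)$ \emph{Both conclusions fail.} By Lemma~\ref{lem:limit}, the $\Gamma$-limit is $\F_*$, and $\F_*(\bm v)=\infty>\F_0(\bm v)$.

The range of $T$ is dense in $\bm V$, because its orthogonal complement is trivial. Choose $\bm f$ with $\|T\bm f-\bm v\|<\operatorname{dist}(\bm v,\Wb)$. The projection onto $\bm U$ is non-expansive and fixes $\bm v$, so $\|\bm u_0-\bm v\|\le\|T\bm f-\bm v\|$. Therefore $\bm u_0\notin\Wb$, whereas $\bm u_{\beta_n}\to\bm u_*\in\Wb$.
\end{proof}

\begin{example}\label{ex}
Consider a rectangle and an L-shaped polygon,
\[
\D1:=(0,3)\times(0,1),\qquad\D2:=\big((0,1)\times(-1,1)\big)\cup\big((0,2)\times(-1,0)\big).
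\]
Let $\Om1:=\D1\times(1,2)$ be clamped on its closed face $x_1=3$, let $\Om2:=\D2\times(-2,-1)$ be clamped on its closed face $x_2=-1$, and let $K:=[-10,10]^3$. Then $\omega=(0,1)^2$, and all the assumptions of~\cite{LP26} hold. The segment $(1,2)\times\{0\}$ lies in both outlines and is disjoint from $\overline\omega$, so (H) fails. By Theorem~\ref{th:nec}, both assertions of Theorem~4.5 in~\cite{LP26} are false for these bodies.
\end{example}

\begin{remark}
In Sub-step~2 of the proof of Lemma~4.3 in~\cite{LP26}, the interface is extended continuously beyond $\overline\omega$ on the ground that at most one body lies over each remaining point. In Example~\ref{ex}, the upper bound on $\psi$ on one side of the segment can conflict with the lower bound on the other side, and no continuous extension then exists.
\end{remark}

\section{Differentiability of the Regularised Cost Functional}\label{sec:6}

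This section does not use (H). Let $\rho>0$, and let $B_{1,c},B_{2,c}:\R\to[0,\infty)$ be convex functions with $1$-Lipschitz derivatives $b_{1,c},b_{2,c}$. The smoothed penalties of~\cite{LP26}, which depend on a parameter $c>0$, have these properties. On $H^2_0(\kappa)\times\bm V$, define
\[
\widehat{\mathcal J}(\psi,\bm v):=a\beta\|\Delta\psi\|^2_{L^2(\kappa)}+E(\bm v)+\frac1\rho\sum_\alpha\int_{\Om\alpha}B_{\alpha,c}\big(t+v_3^{(\alpha)}-\psi\big)\,\mathrm dx.
\]
This functional is jointly convex, continuous and G\^ateaux differentiable. For fixed $\psi$ it is coercive and strictly convex in $\bm v$, so it has a unique minimiser $\bm u(\psi)$, whose Euler--Lagrange equations are the regularised state equations of~\cite{LP26}. The regularised reduced cost is $\mathcal J_{\rho,c}(\psi):=\widehat{\mathcal J}(\psi,\bm u(\psi))$.

The next statement contains Theorem~6.3 in~\cite{LP26}. Its proof does not differentiate the map $\psi\mapsto\bm u(\psi)$.

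\begin{theorem}\label{th:diff}
The functional $\mathcal J_{\rho,c}$ is Fr\'echet differentiable on $H^2_0(\kappa)$, and
\[
\mathcal J_{\rho,c}'(\psi)[\theta]=2a\beta\int_\kappa\Delta\psi\,\Delta\theta\,\mathrm d\xi-\frac1\rho\sum_\alpha\int_{\Om\alpha}b_{\alpha,c}\big(t+u_3^{(\alpha)}(\psi)-\psi\big)\,\theta\,\mathrm dx.
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $\mathcal L\theta$; it is a bounded linear form in $\theta$. It suffices to show that
\[
0\le\mathcal J_{\rho,c}(\psi+\theta)-\mathcal J_{\rho,c}(\psi)-\mathcal L\theta\le a\beta\|\Delta\theta\|_{L^2(\kappa)}^2+\frac1{2\rho}\sum_\alpha\|\theta\|_{L^2(\Om\alpha)}^2.
\]
At $(\psi,\bm u(\psi))$, the derivative of $\widehat{\mathcal J}$ is $\mathcal L$ in the first variable and zero in the second. Convexity gives $\widehat{\mathcal J}(\psi+\theta,\bm v)\ge\mathcal J_{\rho,c}(\psi)+\mathcal L\theta$ for all $\bm v\in\bm V$, which proves the lower bound. The upper bound follows from $\mathcal J_{\rho,c}(\psi+\theta)\le\widehat{\mathcal J}(\psi+\theta,\bm u(\psi))$ and the inequality $B_{\alpha,c}(s-r)\le B_{\alpha,c}(s)-b_{\alpha,c}(s)r+r^2/2$ for $r,s\in\R$.
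\end{proof}

\section*{Conclusions and Commentary}
Under the assumptions of~\cite{LP26} alone, the optimal states always converge strongly, and their limit minimises the elastic energy over the closure of the separated pairs. Maxima of translates show that, under (H), this closure is the whole non-penetration set, so the Optimal Interface Method recovers the contact problem. Condition (H) cannot be dropped, and it is necessary and sufficient for the prisms of Theorem~\ref{th:nec}. We do not claim that it is necessary for arbitrary Lipschitz bodies.

\end{document}
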